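# The Unavoidable Harm of Bounded Subsidies and Tolls in Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a reward leave its recipients worse off? Ferguson, Brown, and Marden showed that, for homogeneous users, subsidies worth at most a fraction $\beta$ of each edge's latency reduce congestion at least as well as equally bounded tolls. We ask how far this guarantee can be strengthened to protect individual users, in nonatomic multicommodity networks with polynomial latencies and edge-based incentives. The *harm* of an incentive is the total loss, after payments, of the users who end up worse off.

For homogeneous users and $\beta<1$, we find the exact worst-case harm needed to recover any given fraction of the avoidable latency. With affine latencies it is $(1-\beta)^2/(2\beta-1)$ per unit to be recovered when $\beta>1/2$. It is unbounded at $\beta=1/2$, although that budget suffices for optimal routing. For fixed $0<\beta<1$, harmless subsidies cannot lower the worst-case price of anarchy at all. Allowing harm equal to a small fraction $\varepsilon$ of the initial total latency lowers it by $\Theta(\sqrt\varepsilon)$, with an exact leading constant, whereas tolls lower it by $\Theta(\varepsilon)$. Once price sensitivities differ, no finite $\varepsilon$ guarantees optimal routing. All lower bounds hold for a fully informed designer on networks with at most three nodes.

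## I. Introduction

Users of a shared network choose routes for their own benefit, and the resulting traffic can be inefficient. The *price of anarchy* measures this inefficiency [2], and monetary incentives are a standard way to reduce it. Tight guarantees are known for scaled marginal-cost tolls [3] and for tolls bounded by a multiple of the latency [4]. Large tolls remain effective when users value money differently [5], [6].

A designer may also pay users instead of charging them [7]. Ferguson, Brown, and Marden [1] compare the two instruments when each is bounded by $\beta$ times the latency. For homogeneous users, subsidies do at least as well on every network [1, Theorem 1]. With affine latencies, they guarantee optimal routing at $\beta=1/2$, while tolls need $\beta=1$ [1, Proposition 1]. For heterogeneous users, large tolls approach optimal routing and network-agnostic subsidies do not [1, Theorems 2 and 3].

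These guarantees concern total latency. Since a subsidy lowers costs at any fixed flow, one might hope to add that nobody loses from it. But a subsidy also moves traffic, and a bounded payment may not cover the delay this causes to others. We quantify how much of this loss is unavoidable.

The closest earlier work is on Pareto-improving pricing. Lawphongpanich and Yin [8] study how to find tolls that leave nobody worse off, and Xiao and Zhang [9] consider combinations of tolls and subsidies. Guo and Yang [10] and Jalota et al. [11] obtain Pareto improvements through lump-sum refunds. We allow only edge-based incentives; with homogeneous users, our harm is exactly the total of the lump sums still needed to compensate every loser. Work on fair routing [12], [13] instead compares users who share an origin and a destination. Cheng and Jiang [14] bound the change in total latency between exact and approximate equilibria. We know of no earlier tight worst-case relation between the budget, the efficiency, and the harm of a subsidy.

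The paper proceeds as follows.

**Section III: Harm per Unit of Improvement.** For homogeneous users and polynomial latencies, Theorem 1 gives the exact worst-case harm needed to recover a prescribed fraction of the avoidable latency.

**Section IV: Performance with Bounded Harm.** In the same setting, Theorem 2 gives the whole trade-off between harm and price of anarchy for tolls. Theorems 3 and 4 determine both ends of the trade-off for subsidies.

**Section V: Harm with Heterogeneity.** Theorem 5 shows that any difference in price sensitivities makes the worst-case harm of optimal routing unbounded.

## II. Preliminaries

### A. System Model

A routing problem $G$ consists of a directed graph, possibly with parallel edges, and finitely many origin-destination pairs with given masses of nonatomic users. Each user takes a simple path, and $f_e$ denotes the load on edge $e$.

Fix an integer $p\ge1$. The class $\mathcal G_p$ contains the problems with latencies
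$$\ell_e(x)=\sum_{j=0}^p a_{ej}x^j,\qquad a_{ej}\ge0,$$
and positive optimal total latency. The total latency is $\mathcal L(f)=\sum_e f_e\ell_e(f_e)$, and its minimum is $\mathcal L^{\rm opt}$. Its degree-$j$ part is $\mathcal L_j(f)=\sum_e a_{ej}f_e^{j+1}$. The marginal cost of edge $e$ is $m_e(x)=\ell_e(x)+x\ell_e'(x)$.

### B. Tolls & Subsidies

Under incentive functions $\tau_e$, a user with sensitivity $s$ observes cost $\ell_e(f_e)+s\tau_e(f_e)$ on edge $e$. In a *Nash flow*, every user takes a path of least observed cost.

Until Section V, users are homogeneous with $s=1$. Writing $c_e=\ell_e(f_e)+\tau_e(f_e)$, a Nash flow $f$ then satisfies
$$\sum_e c_e(f_e-y_e)\le0\quad\text{for every feasible flow }y. \tag{1}$$

As in [1], a *$\beta$-bounded toll* satisfies $0\le\tau_e\le\beta\ell_e$, and a *$\beta$-bounded subsidy* satisfies $-\beta\ell_e\le\tau_e\le0$. We call an incentive *$\beta$-floored* if $\tau_e\ge-\beta\ell_e$. This larger class lets the designer combine $\beta$-bounded subsidies with tolls of any size. Incentives may depend on all of $G$, including the demands.

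Our upper bounds for homogeneous users come from the mechanisms
$$T_{\beta,t}(\ell)[x]=-\beta\ell(x)+(1-\beta)\,t\,x\ell'(x),\qquad 0\le\beta<1,\quad 0\le t\le1 .$$
Their observed costs are $(1-\beta)\big((1-t)\ell_e+tm_e\big)$. They are scaled marginal-cost tolls [3], [13], transformed as in [1, Lemma 1]. The mechanism $T_{0,t}$ is a $pt$-bounded toll. The mechanism $T_{\beta,t}$ is a $\beta$-bounded subsidy whenever $(1-\beta)(1+pt)\le1$.

### C. Harm & Performance Metrics

Let $z$ be a Nash flow without incentives. The cost $J^0_i$ of each user $i$, and hence $\mathcal L^0=\mathcal L(z)$, does not depend on the choice of $z$. The *avoidable latency* is $\Gamma=\mathcal L^0-\mathcal L^{\rm opt}$.

**Definition 1.** If user $i$ observes cost $J_i$ in a Nash flow under some incentive, the *harm* of that outcome is
$$H=\int (J_i-J_i^0)_+\,di,\qquad\text{where }(a)_+=\max\{a,0\}.$$

Every user can keep the path it had in $z$, so
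$$H\le\sum_e z_e\big(c_e-\ell_e(z_e)\big)_+ . \tag{2}$$

For a harm allowance $\varepsilon\ge0$, define
$$\mathrm{PoA}^-_p(\beta,\varepsilon)=\sup_{G\in\mathcal G_p}\ \inf_\tau\ \frac{\mathcal L(f)}{\mathcal L^{\rm opt}},$$
where $\tau$ ranges over $\beta$-bounded subsidies with $H\le\varepsilon\mathcal L^0$, and $f$ is the induced Nash flow. Define $\mathrm{PoA}^+_p(\beta,\varepsilon)$ in the same way for tolls.

Incentives must admit a Nash flow and are judged by their worst one. This convention does not affect the results, because all our bounds apply to each Nash flow separately.

With one origin-destination pair, a subsidy that does not increase total latency harms nobody. Indeed, each user can take the fastest path, whose latency is at most the average. A second pair changes this.

**Definition 2.** A *side-street network* has nodes $o,w,d$ and the following edges.

| Edge | From, to | Latency |
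|---|---|---|
| $e_1$ (main road) | $o,d$ | $\ell_1$ |
| $e_2$ (side street) | $o,w$ | $\ell_2$ |
| $e_3$ (bypass) | $o,w$ | constant $h$ |
| $e_4$ | $w,d$ | constant $b$ |

A mass $r$ of *commuters* travels from $o$ to $d$, and a mass $n$ of *residents* travels from $o$ to $w$. We require $\ell_2(n)\le h$ and $\ell_1(r)\le\ell_2(n)+b$. Thus $z$ can be taken to put all commuters on the main road and all residents on the side street.

**Example 1.** Take $r=n=1$, $\ell_1(x)=x$, $\ell_2(x)=x/3$, $h=4/5$, and $b=2/3$. Residents initially pay $1/3$. The optimal edge loads are $(11/15,\,6/5,\,1/15,\,4/15)$, and the subsidy of [1, Proposition 1] with $\beta=1/2$ induces them.

Since the bypass is used, it must be a cheapest way to reach $w$. Under any $1/2$-floored incentive that induces the optimum, residents therefore pay at least $2/5$. Their cost rises by at least 20% after the subsidy is counted.

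### D. Summary of Contributions

For affine latencies and homogeneous users, our results take the following form.

| Worst-case quantity | $\beta$-bounded tolls | $\beta$-bounded subsidies, $0<\beta<1$ |
|---|---|---|
| Harm per unit of latency to be recovered | $\infty$ | $\frac{(1-\beta)^2}{2\beta-1}$ if $\beta>\frac12$, otherwise $\infty$ |
| Price of anarchy with no harm | $\frac43$ | $\frac43$ |
| Price of anarchy with allowance $\varepsilon$ | $\frac4{3+2t-t^2}$, $t=\min\{\beta,\varepsilon,1\}$ | $\frac43-\frac{16\sqrt{6\beta\varepsilon}}{9(1-\beta)}+O_\beta(\varepsilon^{3/4})$ as $\varepsilon\to0$ |
| Least $\varepsilon$ guaranteeing optimal routing | $1$, if $\beta\ge1$ | $\frac{(1-\beta)^2}{8(3\beta-1)}$, if $\beta\ge\frac12$ |

The theorems give the corresponding values for every degree $p$. Every lower bound in the last column comes from a side-street network.

## III. Harm per Unit of Improvement

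For $\phi\in(0,1]$, let $H_\phi(G,\beta)$ be the infimum of the harm over $\beta$-bounded subsidies that achieve $\mathcal L^0-\mathcal L(f)\ge\phi\Gamma$. It is infinite if there is no such subsidy. Define
$$\kappa_p(\beta)=\sup_{x>1}\frac{(1-\beta)(p+1)x^p-1}{px^{p+1}-(p+1)x^p+1}.$$

The denominator has a double zero at $x=1$. Hence $\kappa_p(\beta)=\infty$ for $\beta\le p/(p+1)$. For $p/(p+1)<\beta<1$, the numerator is negative near $1$ and the ratio tends to zero from above at infinity, so $0<\kappa_p(\beta)<\infty$.

### A. General Relation of Harm and Improvement

**Theorem 1.** *For homogeneous users, $0\le\beta<1$, and $0<\phi\le1$,*
$$\sup_{G\in\mathcal G_p:\ \Gamma>0}\frac{H_\phi(G,\beta)}{\Gamma}=\phi\,\kappa_p(\beta).$$
*The value is unchanged if all $\beta$-floored incentives are allowed, or if $G$ is restricted to side-street networks.*

The budget $\beta=p/(p+1)$ already guarantees optimal routing, so a larger budget does nothing for the price of anarchy. Yet at this budget, recovering even one percent of the avoidable latency can require harm exceeding any multiple of $\Gamma$. Larger budgets make the ratio finite. Neither added tolls nor a more modest target improves the rate $\kappa_p(\beta)$.

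The proof uses two lemmas. The first generalizes Example 1.

**Lemma 1.** *In a side-street network, consider a Nash flow under a $\beta$-floored incentive, with $\beta<1$. If*
$$H<n\big((1-\beta)h-\ell_2(n)\big),$$
*then the bypass is unused and $\ell_2(f_2)<h$.*

For the second, define the nonnegative quantities
$$D_e=z_e\ell_e(z_e)-f_e\ell_e(f_e)-m_e(f_e)(z_e-f_e),$$
$$Q=\sum_e\big(\ell_e(f_e)-\ell_e(z_e)\big)(f_e-z_e).$$
Also let
$$\psi_j(t)=\min_{y\ge0}\big\{y^{j+1}+(1+jt)(1-y)\big\}.$$

**Lemma 2.** *Let $G\in\mathcal G_p$, and let $f$ be a Nash flow under $T_{\beta,t}$.*

*(a) The values $\mathcal L(f)$ and $H$ do not depend on the choice of $f$ and are continuous in $t$. At $t=0$ they equal $\mathcal L^0$ and $0$. At $t=1$, $f$ is optimal.*

*(b) For $t>0$,*
$$\mathcal L^0-\mathcal L(f)\ge\sum_eD_e+\frac{1-t}{t}\,Q .$$

*(c) We have $\mathcal L^{\rm opt}\ge\sum_j\psi_j(t)\mathcal L_j(f)$. Moreover, $1=\psi_0(t)\ge\dots\ge\psi_p(t)$, with strict inequalities at $t=0$.*

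Parts (a) and (c) are standard; in particular, (c) gives the price of anarchy bound of [3]. Both lemmas are proved in the appendix.

*Proof of Theorem 1.*

*Upper bound.* We may assume $\beta>p/(p+1)$, so every $T_{\beta,t}$ is a $\beta$-bounded subsidy. By Lemma 2(a), some $t>0$ gives $\mathcal L^0-\mathcal L(f)=\phi\Gamma$. Since $c_e\le(1-\beta)m_e(f_e)$, by (2) and Lemma 2(b) it suffices to prove
$$z_e\big((1-\beta)m_e(f_e)-\ell_e(z_e)\big)_+\le\kappa_p(\beta)D_e. \tag{3}$$

The left side is subadditive in $\ell_e$ and the right side is linear, so it suffices to treat a monomial of degree $j\le p$. The case $z_e=0$ is immediate. Otherwise, scale so that $z_e=1$ and the coefficient is $1$.

Put $\mu=(j+1)f_e^j$. If the left side of (3) is positive, then $\mu>p+1$. Hence $\mu=(p+1)x^p$ for some $x\in(1,f_e]$, and
$$D_e=\int_1^{f_e}\big(\mu-(j+1)y^j\big)\,dy\ \ge\int_1^x\big(\mu-(p+1)y^p\big)\,dy=px^{p+1}-(p+1)x^p+1 .$$
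The definition of $\kappa_p$ now gives (3).

*Lower bound.* Fix $x>1$ such that $h=(p+1)x^p$ satisfies $(1-\beta)h>1$. Let
$$D=px^{p+1}-(p+1)x^p+1,$$
and fix $W>D(1/\phi-1)$. For $\gamma\in(0,1)$, take the side-street network with
$$n=1,\qquad \ell_2(y)=y^p,\qquad \ell_1(y)=h(y/r)^p,\qquad b=ph-\gamma,$$
where $r$ is chosen below.

Its feasible edge loads are $(r-u,\,1+v,\,u-v,\,u)$, with $0\le u\le r$ and $-1\le v\le u$. Such a flow improves on $\mathcal L^0$ by $\Lambda(u)+\Sigma(v)$, where
$$\Lambda(u)=hr\big(1-(1-u/r)^{p+1}\big)-(b+h)u,\qquad \Sigma(v)=hv-(1+v)^{p+1}+1 .$$

The maximum of $\Sigma$ is $D$, attained at $v=x-1$. The function $\Lambda$ is concave, with $\Lambda(0)=0$ and $\Lambda'(0)=\gamma$. Its maximum is therefore positive, and it is proportional to $r$. Choose $r$ so that this maximum is $W$.

Since $\Lambda(u)\le\gamma u$, the maximizer of $\Lambda$ is at least $W/\gamma$. For small $\gamma$ this exceeds $x-1$, so both maxima can be attained together and $\Gamma=W+D$.

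A flow that avoids the bypass has $v=u$. Its improvement is at most $\max_{u\ge0}\{\gamma u+\Sigma(u)\}$, which tends to $D<\phi(W+D)$ as $\gamma\to0$. So for small $\gamma$, meeting the target requires the bypass. By Lemma 1, every $\beta$-floored incentive that meets the target has
$$\frac H\Gamma\ge\frac{(1-\beta)h-1}{W+D}.$$
Let $W$ decrease to $D(1/\phi-1)$, and take the supremum over $x$. ∎

### B. Harm in Affine Congestion Games

For $p=1$ and $1/2<\beta<1$, substituting $v=x-1$ gives
$$\kappa_1(\beta)=\max_{v>0}\frac{2(1-\beta)v-(2\beta-1)}{v^2}=\frac{(1-\beta)^2}{2\beta-1}.$$
Thus, among budgets below $1$, optimal routing can always be induced with harm no larger than the latency saved exactly when $\beta\ge2-\sqrt2\approx0.586$.

## IV. Performance with Bounded Harm

Theorem 1 measures harm against the avoidable latency, which may be small. We now measure it against $\mathcal L^0$ and return to the price of anarchy. Let
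$$\rho_p=\frac1{\psi_p(0)}=\Big(1-p(p+1)^{-1-1/p}\Big)^{-1}$$
be the price of anarchy without incentives [2].

### A. Tolls

**Theorem 2.** *For homogeneous users and all $\beta,\varepsilon\ge0$,*
$$\mathrm{PoA}^+_p(\beta,\varepsilon)=\frac1{\psi_p(t)},\qquad t=\frac{\min\{\beta,\varepsilon,p\}}p .$$

For tolls, then, a harm allowance acts exactly like a second budget. Without the allowance, the formula is the known bound of [3], [4]. The new ingredient is the next lemma, proved in the appendix. It resembles the demand-sensitivity bound of [15], but it controls the losers' costs across many commodities, with no offset from the winners.

**Lemma 3.** *For $G\in\mathcal G_p$, every Nash flow under $T_{0,t}$ has $H\le pt\,\mathcal L^0$.*

*Proof of Theorem 2.* Lemmas 2(c) and 3 give the upper bound.

For the lower bound we may assume $t<1$. Send unit mass over two parallel edges with latencies $x^p$ and $b>1+pt$. Initially everyone pays $1$. If a toll induces any use of the constant edge, everyone pays at least $b$. This requires both $\beta\ge b-1$ and $\varepsilon\ge b-1$, which is impossible. The total latency therefore stays at $1$, while $\mathcal L^{\rm opt}\to\psi_p(t)$ as $b\downarrow1+pt$. ∎

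### B. Subsidies with a Small Allowance

Define
$$\omega_p=1-(p+1)^{-1/p},\qquad \chi_p(\beta)=\max_{x>1}\frac{(1-\beta)x^p-1}{(x^p-1)(x-1)}.$$
For $0<\beta<1$, this maximum exists and is positive.

**Theorem 3.** *Let users be homogeneous, and fix $0<\beta<1$. Then $\mathrm{PoA}^-_p(\beta,0)=\rho_p$, and as $\varepsilon\to0$,*
$$\mathrm{PoA}^-_p(\beta,\varepsilon)=\rho_p-2\sqrt{\frac{p\,\omega_p\,\rho_p^3}{\chi_p(\beta)}}\ \sqrt\varepsilon+O_{p,\beta}(\varepsilon^{3/4}).$$
*Both statements also hold if all $\beta$-floored incentives are allowed.*

So for $\beta<1$, none of the worst-case improvement in [1, Proposition 1] survives a requirement that nobody lose. The restriction on $\beta$ is needed: at $\beta=1$, the designer can make observed costs an arbitrarily small multiple of marginal costs.

Theorems 2 and 3 also separate the two instruments by an order of growth. A small improvement $\delta$ in the worst-case guarantee costs harm of order $\delta$ with tolls and of order $\delta^2$ with subsidies.

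*Proof of the lower bound in Theorem 3.* Drop the subscripts $p$, and let $x$ attain $\chi=\chi_p(\beta)$. For small $u,\delta>0$, put $\sigma=\delta/(x^p-1)$. Take the side-street network with
$$r=1,\quad \ell_1(y)=y^p,\quad n=\frac u{x-1},\quad \ell_2(y)=\sigma(y/n)^p,\quad h=\sigma x^p,\quad b=1-\sigma .$$
Here $\mathcal L^0=1+n\sigma=1+O(u\delta)$ and $b+h=1+\delta$. The threshold in Lemma 1 equals $\chi u\delta$.

Suppose $H<\chi u\delta$. Then the bypass is empty and $f_2<nx$, so the diverted mass $v$ of commuters is less than $u$. Each diverted commuter has latency at least $\sigma+b=1$. Hence
$$\mathcal L(f)\ge(1-v)^{p+1}+v\ge1-pu .$$
On the other hand, sending a mass $\omega$ of commuters through the bypass shows that
$$\mathcal L^{\rm opt}\le1/\rho+\omega\delta+n\sigma .$$

For $\varepsilon=0$, let $u,\delta\to0$. The ratio tends to $\rho$, which the zero incentive guarantees.

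For small $\varepsilon>0$, choose $u,\delta$ with $pu=\rho\omega\delta$ and $\chi u\delta=\varepsilon+\varepsilon^{3/2}$. Then $\varepsilon\mathcal L^0<\chi u\delta$, so every admissible outcome satisfies
$$\frac{\mathcal L(f)}{\mathcal L^{\rm opt}}\ge\rho(1-pu-\rho\omega\delta)-O(\varepsilon)=\rho-2\sqrt{p\omega\rho^3\varepsilon/\chi}-O(\varepsilon).\qquad∎$$

The matching upper bound is in the appendix. It uses $T_{\beta,t}$, and knowledge of the network enters only through the choice of $t$.

### C. The Allowance Needed for Optimal Routing

Define
$$\eta_p=\max_{0\le y\le1}\big((p+1)y^p-1\big)(1-y),$$
$$\varepsilon_p^*(\beta)=\sup_{x>1}\frac{(1-\beta)(p+1)x^p-1}{1+\big((p+1)x^p-1\big)(x-1)/\eta_p}.$$

**Theorem 4.** *For homogeneous users and $p/(p+1)\le\beta<1$,*
$$\mathrm{PoA}^-_p(\beta,\varepsilon)=1\quad\text{if and only if}\quad\varepsilon\ge\varepsilon_p^*(\beta).$$
*The same holds if all $\beta$-floored incentives are allowed.*

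The threshold is achieved by the network-agnostic subsidy $T_{\beta,1}$. At $\beta=p/(p+1)$ this is the subsidy of [1, Example 2]. Thus no other way of inducing optimal routing with that budget has smaller worst-case harm relative to $\mathcal L^0$.

*Proof of Theorem 4.*

*Sufficiency.* We first check that $\eta_j\le\eta_{j+1}$ for $j\ge1$. The function defining $\eta_j$ has derivative
$$1-(j+1)y^{j-1}\big((j+1)y-j\big),$$
which is positive for $y\le(j+1)/(j+2)$. Its maximizer therefore exceeds $(j+1)/(j+2)$. At that point $(j+2)y^{j+1}\ge(j+1)y^j$, which gives the claim.

Let $f$ be a Nash flow under $T_{\beta,1}$; it is optimal. Applying (1) to $f$ and to $z$ gives
$$\sum_e\big(m_e(f_e)-\ell_e(z_e)\big)(f_e-z_e)\le0 .$$
By (2), it is enough to show that
$$z_e\big((1-\beta)m_e(f_e)-\ell_e(z_e)\big)_+\le\varepsilon_p^*\left[z_e\ell_e(z_e)+\frac{\big(m_e(f_e)-\ell_e(z_e)\big)(f_e-z_e)}{\eta_p}\right].$$

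As for (3), it suffices to treat monomials. Constants and the case $z_e=0$ are immediate, so take degree $j\ge1$, coefficient $1$, and $z_e=1$. Put $\mu=(j+1)f_e^j$.

Since $(\mu-1)(f_e-1)\ge-\eta_j\ge-\eta_p$, the right side is nonnegative. If the left side is positive, then $\mu=(p+1)x^p$ for some $x\in(1,f_e]$. The inequality then follows from the definition of $\varepsilon_p^*$.

*Necessity.* Let $\varepsilon<\varepsilon_p^*$, and choose $x>1$ whose ratio in the definition of $\varepsilon_p^*$ exceeds $\varepsilon$. Let $y$ attain $\eta_p$, and put
$$\sigma=\frac{(p+1)y^p-1}{(p+1)x^p-1}\in(0,1),\qquad n=\frac{1-y}{x-1},\qquad h_0=\sigma(p+1)x^p .$$
Take the side-street network with $r=1$, $\ell_1(v)=v^p$, $\ell_2(v)=\sigma(v/n)^p$, $b=1-\sigma$, and $h$ slightly below $h_0$.

The best flow that avoids the bypass has $f_1=y$ and $f_2=nx$, because both commuter routes then have marginal cost $(p+1)y^p=b+h_0$. That flow is not optimal, since the side street has marginal cost $h_0>h$.

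By Lemma 1, any outcome that uses the bypass has
$$\frac H{\mathcal L^0}\ge\frac{n\big((1-\beta)h-\sigma\big)}{1+n\sigma},\qquad\text{where }\ n\sigma=\frac{\eta_p}{\big((p+1)x^p-1\big)(x-1)}.$$
As $h\uparrow h_0$, this bound tends to the chosen ratio. For $h$ close to $h_0$, the allowance therefore rules out the bypass, and the price of anarchy is bounded away from $1$. ∎

### D. Bounded Harm in Affine Congestion Games

For $p=1$, we have $\psi_1(t)=(3+2t-t^2)/4$, $\omega_1=1/2$, $\chi_1=(1-\beta)^2/(4\beta)$, and $\eta_1=1/8$. Substituting $v=4x-3$ gives, for $1/2\le\beta<1$,
$$\varepsilon_1^*(\beta)=\max_{v>1}\frac{(1-\beta)v-(3\beta-1)}{2v^2}=\frac{(1-\beta)^2}{8(3\beta-1)}.$$
These values complete the table in Section II-D. In particular, optimal routing requires worst-case harm $\mathcal L^0/16$ with subsidies bounded by $1/2$, and $\mathcal L^0$ with tolls of any size.

## V. Harm with Heterogeneity

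Now let sensitivities lie in $[S_L,S_U]$, where $0<S_L<S_U$. Tolls can still induce optimal routing when the sensitivities are known [5], and approach it when they are not [1], [6]. We show that these results cannot be combined with any fixed harm allowance.

Define $\mathrm{PoA}^{\rm het}_p(\varepsilon)$ as before, with two changes. The supremum also ranges over sensitivity distributions. The designer knows every user's sensitivity and may use edge incentives of any sign and size.

**Theorem 5.** *Fix $p\ge1$ and $0<S_L<S_U$.*

*(a) For every $M$, there are a three-node problem in $\mathcal G_p$ with $\Gamma>0$ and a sensitivity distribution with the following property. Under any edge incentives, every Nash flow with $\mathcal L(f)<\mathcal L^0$ has $H\ge M\mathcal L^0$.*

*(b) As $\varepsilon\to\infty$, $\mathrm{PoA}^{\rm het}_p(\varepsilon)=1+\Theta(1/\varepsilon)$, with constants depending on $p,S_L,S_U$.*

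Thus the finite values in Theorems 1 and 4 do not survive even slight heterogeneity.

*Proof of Theorem 5.* Let $q=S_L/S_U$ and $0<\gamma<1$. The network has nodes $v_1,v_2,d$. The edge $v_1\to d$ has latency $x^p$, load $f_1$, and incentive $\tau_1$. The edge $v_2\to d$ has latency $p+1$ and incentive $\tau_2$. The *crossing edges* $v_1\to v_2$ and $v_2\to v_1$ have latency $\gamma$ and incentives $\tau_{12}$ and $\tau_{21}$.

There are three kinds of users:

- A mass $r$ of commuters with sensitivity $S_U$ travels from $v_1$ to $d$.
- A mass $r$ of commuters with sensitivity $S_L$ travels from $v_2$ to $d$.
- A mass $1/\gamma$ of local users with sensitivity $S_L$ travels in each direction between $v_1$ and $v_2$. Each local user has only one path.

Suppose that, in a Nash flow, a positive mass of each commuter group takes its direct edge. With $\Delta=p+1-f_1^p$, their equilibrium conditions are
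$$S_L(\tau_1-\tau_2+\tau_{21})\ge\Delta-\gamma,\qquad S_U(\tau_1-\tau_2-\tau_{12})\le\Delta+\gamma .$$
Subtracting $q$ times the second from the first gives $S_L(\tau_{12}+\tau_{21})\ge(1-q)\Delta-2\gamma$. Counting only the local users,
$$H\ge\frac{(1-q)\Delta}{\gamma}-2. \tag{4}$$

*(a)* Take $r=1/2$. Initially all commuters use $v_1\to d$, and $\mathcal L^0\le4$. Suppose a mass $\alpha$ of $S_L$-commuters and a mass $\alpha'$ of $S_U$-commuters leave that edge. The improvement is
$$1-(1-\alpha-\alpha')^{p+1}-(p+1)(\alpha+\alpha')+\gamma(\alpha-\alpha')\ \le\ \gamma(\alpha-\alpha').$$

The left side is positive for $\alpha'=0$ and small $\alpha>0$, so $\Gamma>0$. Any improvement requires $\alpha'<\alpha\le1/2$, so both groups use their direct edges. Since $\Delta\ge p$, (4) proves (a) for small $\gamma$.

*(b), lower bound.* Let $\varepsilon>1$, $r=1$, and $\gamma=(1-q)p/((4p+16)\varepsilon)$. Each commuter initially pays at most $p+2$, so $\mathcal L^0\le2p+6$. If a mass $\xi$ of commuters uses crossing edges, then
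$$\mathcal L(f)=f_1^{p+1}+(p+1)(2-f_1)+\gamma\xi+2 .$$
The minimum is $p+4$, attained at $f_1=1$ and $\xi=0$.

If $\Delta<p/2$, then $f_1^p>1+p/2$, and $\mathcal L(f)$ exceeds the minimum by a positive constant depending only on $p$. If $\Delta\ge p/2$ and both groups use their direct edges, (4) gives $H\ge(2p+8)\varepsilon-2>\varepsilon\mathcal L^0$, which is not allowed. In the remaining case $\xi\ge1$, so $\mathcal L(f)\ge p+4+\gamma$. Hence the ratio is $1+\Omega(1/\varepsilon)$.

*(b), upper bound.* Use the tolls $\tau_e=Km_e$ of [6], with $KS_L\ge2$. A user with sensitivity $s$ minimizes the sum of $m_e+\ell_e/(Ks)$ along its path. Compare each user's path with its path in an optimal flow $y$, and integrate. With convexity, this gives
$$\mathcal L(f)-\mathcal L(y)\le\sum_em_e(f_e)(f_e-y_e)\le\frac{\sum_ey_e\ell_e(f_e)}{KS_L}\le\frac{\mathcal L(f)+\mathcal L(y)}{KS_L}.$$
Thus $\mathcal L(f)/\mathcal L^{\rm opt}\le(KS_L+1)/(KS_L-1)\le3$.

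The harm is at most the users' total observed cost, which is at most $3\big(1+(p+1)KS_U\big)\mathcal L^0$. For large $\varepsilon$, taking $K=(\varepsilon/3-1)/((p+1)S_U)$ completes the proof. ∎

## VI. Conclusion

With polynomial latencies and two or more origin-destination pairs, edge subsidies bounded by $\beta<1$ cannot improve the worst-case price of anarchy without making someone worse off. For homogeneous users, we determined the exact worst-case harm per unit of latency to be recovered and the exact allowance needed for optimal routing. Small improvements in the worst-case guarantee require quadratically less harm with subsidies than with tolls. With heterogeneous users, neither instrument guarantees optimal routing under a finite allowance.

We have not determined $\mathrm{PoA}^-_p(\beta,\varepsilon)$ exactly between the regimes of Theorems 3 and 4. It remains open whether side-street networks are the worst case throughout that range.

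## References

[1] B. L. Ferguson, P. N. Brown, and J. R. Marden, "The effectiveness of subsidies and tolls in congestion games," arXiv:2102.09655, 2021.

[2] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, 2003.

[3] P.-A. Chen, B. de Keijzer, D. Kempe, and G. Schäfer, "Altruism and its impact on the price of anarchy," *ACM Trans. Econ. Comput.*, 2014.

[4] V. Bonifaci, M. Salek, and G. Schäfer, "Efficiency of restricted tolls in non-atomic network routing games," *Proc. SAGT*, 2011.

[5] L. Fleischer, K. Jain, and M. Mahdian, "Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games," *Proc. FOCS*, 2004.

[6] P. N. Brown and J. R. Marden, "Optimal mechanisms for robust coordination in congestion games," *IEEE Trans. Autom. Control*, 2018.

[7] P. Maillé and N. E. Stier-Moses, "Eliciting coordination with rebates," *Transp. Sci.*, 2009.

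[8] S. Lawphongpanich and Y. Yin, "Solving the Pareto-improving toll problem via manifold suboptimization," *Transp. Res. C*, 2010.

[9] F. Xiao and H. M. Zhang, "Pareto-improving toll and subsidy scheme on transportation networks," *Eur. J. Transp. Infrastruct. Res.*, 2014.

[10] X. Guo and H. Yang, "Pareto-improving congestion pricing and revenue refunding with multiple user classes," *Transp. Res. B*, 2010.

[11] D. Jalota, K. Solovey, K. Gopalakrishnan, S. Zoepf, H. Balakrishnan, and M. Pavone, "When efficiency meets equity in congestion pricing and revenue refunding schemes," *Proc. EAAMO*, 2021.

[12] S. Basu, G. Yang, T. Lianeas, E. Nikolova, and Y. Chen, "Reconciling selfish routing with social good," arXiv:1707.00208, 2017.

[13] D. Jalota, K. Solovey, M. Tsao, S. Zoepf, and M. Pavone, "Balancing fairness and efficiency in traffic routing via interpolated traffic assignment," *Proc. AAMAS*, 2022.

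[14] Y. Cheng and T. Jiang, "How much can approximate equilibria change the social cost of selfish routing?" arXiv:2611.01234, 2026.

[15] M. Englert, T. Franke, and L. Olbrich, "Sensitivity of Wardrop equilibria," *Theory Comput. Syst.*, 2010.

## Appendix

**Proof of Lemma 1.** Residents pay $J=\min\{c_2,c_3\}$. Since $H\ge n(J-\ell_2(n))$, the hypothesis gives $J<(1-\beta)h$.

Anyone on $e_2$ or $e_3$ can switch to the other. So whichever of these edges carries traffic has observed cost $J$, and hence latency at most $J/(1-\beta)<h$. This excludes the bypass, and the side street carries the residents. ∎

**Proof of Lemma 2.**

*(a)* Nash flows are the minimizers of the convex function
$$(1-t)\sum_e\int_0^{f_e}\ell_e(y)\,dy+t\,\mathcal L(f).$$
Each nonconstant edge contributes a strictly convex term. The loads on these edges are therefore unique, and by compactness they are continuous in $t$. The same then holds for all observed edge costs, all user costs, and $H$. It holds for $\mathcal L(f)$ because
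$$\mathcal L(f)=\frac1{1-\beta}\int J_i\,di-t\sum_ef_e^2\ell_e'(f_e).$$
At $t=0$ the observed costs are $(1-\beta)\ell_e$, and at $t=1$ the minimized function is $\mathcal L$. This gives the endpoint claims.

*(b)* By (1) for $z$,
$$\sum_e\ell_e(f_e)(f_e-z_e)=Q+\sum_e\ell_e(z_e)(f_e-z_e)\ge Q .$$
By (1) for $f$,
$$t\sum_em_e(f_e)(z_e-f_e)\ge(1-t)\sum_e\ell_e(f_e)(f_e-z_e).$$
Combine these with the identity $\mathcal L^0-\mathcal L(f)=\sum_eD_e+\sum_em_e(f_e)(z_e-f_e)$.

*(c)* For an optimal flow $y$, (1) gives
$$\mathcal L^{\rm opt}\ge\sum_{e,j}a_{ej}\Big[y_e^{j+1}+(1+jt)f_e^j(f_e-y_e)\Big]\ge\sum_j\psi_j(t)\mathcal L_j(f).$$

We have $\psi_0=1$ and $\psi_1=1-(1-t)^2/4$. For real $j\ge1$, the minimizer $v$ in the definition of $\psi_j$ satisfies $v^j=(1+jt)/(1+j)\le1$. By the arithmetic-geometric mean inequality, $jt=(j+1)v^j-1\le jv^{j+1}$. Hence
$$\frac{\partial\psi_j}{\partial j}=v^{j+1}\ln v+t(1-v)\le(t-v^{j+1})(1-v)\le0,$$
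and the last inequality is strict at $t=0$. ∎

**Proof of Lemma 3.** Assume $t>0$, and put $\lambda_j=(1+jt)/t$. Applying (1) to $f$ and $z$ gives $\sum_e(c_e-\ell_e(z_e))(f_e-z_e)\le0$. By (2), it suffices to prove
$$z_e\big(c_e-\ell_e(z_e)\big)_+\le pt\,z_e\ell_e(z_e)+\lambda_p\big(c_e-\ell_e(z_e)\big)(f_e-z_e).$$

Again it suffices to treat monomials, and constants and the case $z_e=0$ are immediate. Take degree $j\ge1$, coefficient $1$, $z_e=1$, and $f_e=x$. Put $k_j(x)=(1+jt)x^j-1$.

If $k_j(x)\le0$, then $x\le1$ and the inequality holds. Otherwise we must show that
$$k_j(x)\big(1+\lambda_p(1-x)\big)\le pt. \tag{5}$$

Where $k_j$ is positive, its logarithmic derivative is $j/\big(x-x^{1-j}/(1+jt)\big)$. This is decreasing and equals $\lambda_j$ at $x=1$. Thus $k_j(x)\le jt\,e^{\lambda_j(x-1)}$. Since $(1-v)e^v\le1$ for all $v$,
$$k_j(x)\big(1+\lambda_j(1-x)\big)\le jt. \tag{6}$$

For $x\le1$, (5) follows from (6) and $\lambda_p\le(p/j)\lambda_j$. For $x>1$, either the second factor in (5) is nonpositive, or (5) follows from $k_j(x)\le k_p(x)$ and (6) with $j=p$. ∎

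**Proof of the upper bound in Theorem 3.** Normalize $\mathcal L^0=1$, drop the subscripts on $\rho,\omega,\chi$, and put
$$A=2\sqrt{\frac{p\omega}{\rho\chi}},\qquad \bar t=\frac{A\sqrt\varepsilon}{p\omega}.$$
All implied constants depend only on $p$ and $\beta$. We find a $\beta$-bounded subsidy with $H\le\varepsilon$ and
$$\frac{\mathcal L^{\rm opt}}{\mathcal L(f)}\ge\frac1\rho+A\sqrt\varepsilon-O(\varepsilon^{3/4}). \tag{7}$$
Taking reciprocals then gives the theorem. Steps 2 and 3 pair two equilibrium conditions and apply Jensen's inequality, a technique also used in [14].

*Step 1: Choose the subsidy.* Direct calculation gives
$$\psi_p(t)=\frac1\rho+p\omega t+O(t^2),\qquad \frac{1-1/\rho}p=\frac1\rho-\omega. \tag{8}$$
For small $\varepsilon$, the mechanism $T_{\beta,t}$ is a $\beta$-bounded subsidy for every $t\le\bar t$.

If $H\le\varepsilon$ at $t=\bar t$, then Lemma 2(c) and (8) give (7). Otherwise, use Lemma 2(a) to choose $t\in(0,\bar t)$ with $H=\varepsilon$. We may assume that
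$$\mathcal L^{\rm opt}/\mathcal L(f)\le1/\rho+A\sqrt\varepsilon,$$
since (7) holds otherwise.

Write $\mathcal L(f)=1-g$. By Lemma 2(b), $g\ge0$. Lemma 2(c) at $t=0$ gives
$$\frac1\rho+\sum_{j<p}\Big(\psi_j(0)-\frac1\rho\Big)\mathcal L_j(z)\le\mathcal L^{\rm opt}\le(1-g)\Big(\frac1\rho+A\sqrt\varepsilon\Big).$$
Hence $g=O(\sqrt\varepsilon)$, and $\mathcal L_j(z)=O(\sqrt\varepsilon)$ for every $j<p$. Lemma 2(b) now gives
$$Q\le\frac{tg}{1-t}=tg+O(\varepsilon^{3/2})=O(\varepsilon). \tag{9}$$

*Step 2: Locate the diverted traffic.* Let $U_j=\sum_ea_{ej}z_e^j(z_e-f_e)$. For $j\ge1$, we have $(f_e^j-z_e^j)(f_e-z_e)\ge z_e^{j-1}(f_e-z_e)^2$. Cauchy–Schwarz therefore gives $U_j^2\le\mathcal L_j(z)\,Q$. In particular,
$$|U_j|=O(\varepsilon^{3/4})\quad\text{for }1\le j<p .$$

By (1) for $z$, $\sum_jU_j\le0$. By convexity of $\mathcal L$,
$$g\le\sum_j(j+1)U_j\le\sum_jjU_j .$$
Also, $\mathcal L_0(f)\ge-U_0\ge\sum_{j\ge1}U_j$. It follows that
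$$U_p\ge\frac gp-O(\varepsilon^{3/4}),\qquad \mathcal L_0(f)\ge\frac gp-O(\varepsilon^{3/4}). \tag{10}$$

*Step 3: Edges that lose traffic.* Split $Q=Q_-+Q_+$ according to whether $f_e<z_e$ or $f_e\ge z_e$. Let $v_e=(1-f_e/z_e)_+$, with $v_e=0$ if $z_e=0$.

The function $F(v)=pv^2/(1+pv)$ is convex and increasing, with $F(0)=0$. Since $(1-v)^p\le1/(1+pv)$ on $[0,1]$,
$$Q_-\ge\sum_ea_{ep}z_e^{p+1}v_e\big(1-(1-v_e)^p\big)\ge\sum_ea_{ep}z_e^{p+1}F(v_e).$$
The weights $a_{ep}z_e^{p+1}$ sum to at most $1$. Jensen's inequality and (10) give
$$Q_-\ge F\big((U_p)_+\big)\ge\frac{g^2}p-O(\varepsilon^{5/4}). \tag{11}$$

*Step 4: Edges that gain traffic.* Define $\beta'$ by $1-\beta'=(1-\beta)(1+p\bar t)$. For small $\varepsilon$ we have $0<\beta'<1$, and $c_e\le(1-\beta')\ell_e(f_e)$.

For $1\le j\le p$ and $x>1$, apply the definition of $\chi_p(\beta')$ at the point $x^{j/p}\le x$. This gives
$$(1-\beta')x^j-1\le\chi_p(\beta')(x^j-1)(x-1).$$
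Constant terms, and edges with $f_e\le z_e$ or $z_e=0$, add nothing to (2). Summing over the remaining monomials gives $\varepsilon=H\le\chi_p(\beta')Q_+$.

The function $\chi_p$ is finite and convex on $(0,1)$, so $\chi_p(\beta')=\chi+O(\sqrt\varepsilon)$. Together with (9) and (11), this yields
$$g(pt-g)\ge\frac{p\varepsilon}\chi-O(\varepsilon^{5/4}). \tag{12}$$
For small $\varepsilon$, both factors on the left are therefore positive.

*Step 5: Combine the bounds.* By Lemma 2(c) and $\mathcal L(f)\le1$,
$$\frac{\mathcal L^{\rm opt}}{\mathcal L(f)}\ge\psi_p(t)+\big(1-\psi_p(t)\big)\mathcal L_0(f).$$
By (8) and (10), the right side is at least
$$\frac1\rho+\omega(pt-g)+\frac g\rho-O(\varepsilon^{3/4}).$$
Finally, (12) gives
$$\omega(pt-g)+\frac g\rho\ge2\sqrt{\frac{\omega\,g(pt-g)}\rho}\ge A\sqrt\varepsilon-O(\varepsilon^{3/4}).$$
This proves (7). ∎
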